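\documentclass[reqno]{amsart}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{oq}[thm]{Open question}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{\mathcal{F}}

\begin{document}

\title[von Neumann entropy of quantum random states]{von Neumann Entropy of Quantum Random States:\\ the Exact Computability Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhojraj proved that a computable quantum Schnorr random state $\rho=(\rho_n)_n$ satisfies $H(\rho_n)/n\to1$, where $H$ is the von Neumann entropy. We weaken the hypothesis of this theorem and strengthen its conclusion. Let $A$ be an oracle.
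(1) All $A$-computable quantum Schnorr random states satisfy $H(\rho_n)/n\to 1$ iff $A$ is not high and computes no infinite set of strings $x$ with $K(x)\geq\log|x|$. Every other oracle computes a quantum Schnorr random state with $H(\rho_n)=0$ infinitely often.
(2) All $A$-computable quantum Schnorr random states satisfy $H(\rho_n)-H(\rho_{n-1})\to1$ iff $A$ is not high and computes no diagonally noncomputable function. This class of oracles is strictly smaller than the first. Both results hold for quantum Martin-L\"of randomness with the condition on highness deleted.
(3) We determine which entropy sequences of computable states (with computable complex entries) belong to computable quantum Schnorr random states, and which belong to computable non-random ones. In particular, the entropy sequence does not characterize quantum Schnorr randomness of computable states. This answers a question of Bhojraj.
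\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A random sequence of qubits may owe its randomness to the mixedness of its initial segments, or to the difficulty of describing them. For a computable sequence only the first source is available, and the entropy rate must be 1. We find exactly how much computational power is needed before the second source can lower the entropy rate. We do the same for the entropy added by a single qubit.

\subsection{Quantum algorithmic randomness}
Nies and Scholz \cite{NS} model an infinite sequence of qubits by a \emph{state}, a coherent sequence $\rho=(\rho_n)_n$ of density matrices on $n$ qubits. They introduced quantum Martin-L\"of randomness. The weaker notion of quantum Schnorr randomness is due to Bhojraj \cite{B21}. On bitstrings, both notions agree with their classical namesakes. Diagonal states correspond to measures on Cantor space, and Nies and Stephan \cite{NSt} showed that the average Kolmogorov complexity per bit of a Martin-L\"of absolutely continuous measure tends to 1.

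\subsection{The von Neumann entropy}
Our starting point is the following theorem of Bhojraj \cite[Theorem 3.2]{B24}:
\begin{quote}
If $\rho$ is computable and quantum Schnorr random, then $\lim_n H(\rho_n)/n=1$.
\end{quote}
He observes that computability cannot simply be dropped, because a Schnorr random bitstring gives a random state of zero entropy. He also shows that any state with $n-H(\rho_n)$ bounded has a stronger property, \emph{strong quantum randomness}. For computable states he characterizes quantum Schnorr randomness by uniform integrability of the eigenvalue distributions, and he asks whether it can be characterized by entropy.

\subsection{Motivation}
The computability hypothesis will be replaced by a condition on an oracle for $\rho$. Let $K$ denote prefix-free Kolmogorov complexity.

\begin{defn}
An oracle $A$ is \emph{log-complex} if it computes an infinite set of nonempty strings $x$, each satisfying $K(x)\geq\log|x|$.
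\end{defn}

Here is why the logarithm appears. If $H(\rho_n)$ falls short of $n$ by a fixed fraction, then $\rho_n$ has substantial weight on a subspace of exponentially small relative dimension. Such a subspace can be written down with $2^{O(n)}$ bits. A single test can list all the subspaces of this kind whose complexity is below a small multiple of $n$. So a random state of low entropy yields strings whose complexity is at least proportional to the logarithm of their length.

The converse is harder, since a random state has to be built from extremely compressible strings. As in quantum fingerprinting \cite{BCWW}, we encode a string $x$ as a pure state on $O(\log|x|)$ qubits. We arrange that any one measurement can tell only polynomially many (in $|x|$) of these states from the maximally mixed state. Logarithmic complexity then suffices to keep $x$ out of the exceptional set.

The closest classical result is due to Greenberg and Miller \cite{GM}. They show that every Schnorr random is Kurtz random relative to $A$ iff $A$ is neither high nor of diagonally noncomputable (DNC) degree, and that for Martin-L\"of randoms the condition is that $A$ is not DNC. These classes turn out to govern the entropy increments. The entropy rate is governed by strictly larger classes.

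\subsection{Overview and results}
Write $\Delta_n(\rho):=H(\rho_n)-H(\rho_{n-1})$, with $H(\rho_0):=0$. By averaging, $\Delta_n(\rho)\to1$ implies $H(\rho_n)/n\to1$. Section \ref{prelim} fixes notation.

\begin{itemize}
\item Section \ref{rate} proves the main theorem. All $A$-computable quantum Schnorr random states have $H(\rho_n)/n\to1$ iff $A$ is neither high nor log-complex. Otherwise one of them has $H(\rho_n)=0$ infinitely often.
\item Section \ref{samplers} constructs the random states needed in Sections \ref{rate} and \ref{incr}.
\item Section \ref{incr} shows that all $A$-computable quantum Schnorr random states have $\Delta_n(\rho)\to1$ iff they are all strong quantum random, iff $A$ is neither high nor DNC. The case $A=\emptyset$ already strengthens Bhojraj's theorem.
\item Section \ref{sep} constructs a DNC oracle that is neither high nor log-complex.
\item Section \ref{profiles} shows that for computable states, $\Delta_n(\rho)\to1$ is all that quantum Schnorr randomness says about the sequence $(H(\rho_n))_n$. It also gives a random and a non-random computable state with the same entropy sequence.
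\end{itemize}
The results of Sections \ref{rate} and \ref{incr} also hold for quantum Martin-L\"of randomness, with the condition on highness deleted.

\section{Preliminaries}
\label{prelim}

Logarithms are to base 2, and $h$ is the binary entropy function. Finite objects are identified with their codes, and strings with natural numbers.

\subsection{Quantum information}
We write $H(\alpha)=-\tr(\alpha\log\alpha)$, and $\|\cdot\|_1$ for the trace norm. A \emph{state} is a sequence $\rho=(\rho_n)_{n\geq1}$ of density matrices on $\C^{2^n}$ with $PT(\rho_{n+1})=\rho_n$, where $PT$ traces out the last qubit. Subadditivity gives $\Delta_n(\rho)\leq1$.

For a matrix $E$ on $n$ qubits, put $\rho(E)=\tr(\rho_nE)$. We identify $E$ with $E\otimes I$ when comparing or multiplying matrices of different sizes. An \emph{effect} is a matrix $E$ on finitely many qubits with $0\leq E\leq I$. The \emph{tracial state} $\tau$ is given by $\tau_n=2^{-n}I$. If $\beta$ is a density matrix and $\sigma$ is a state, then $\beta\otimes\sigma$ is the state consisting of $\beta$ followed by $\sigma$.

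We use the Alicki--Fannes inequality \cite{AF}. If $\alpha,\alpha'$ are density matrices on $n+1$ qubits and $\varepsilon=\|\alpha-\alpha'\|_1<1$, then
\begin{equation}
\label{af}
\big|\,[H(\alpha)-H(PT(\alpha))]-[H(\alpha')-H(PT(\alpha'))]\,\big|\leq4\varepsilon+2h(\varepsilon).
\end{equation}

\subsection{Classical and quantum algorithmic randomness}
A \emph{special projection} is an orthogonal projection on finitely many qubits with algebraic entries.

\begin{defn}[\cite{NS,B21,B24}]
Let $\rho$ be a state.
\begin{enumerate}
\item A \emph{quantum Martin-L\"of test} is a sequence $(G_r)_r$, where $G_r=(p_{r,s})_s$ and the $p_{r,s}$ are uniformly computable special projections on $s$ qubits with $p_{r,s}\leq p_{r,s+1}$ and $\tau(p_{r,s})\leq2^{-r}$. Put $\rho(G_r)=\sup_s\rho(p_{r,s})$. The state is \emph{quantum Martin-L\"of random} if $\inf_r\rho(G_r)=0$ for every such test.
\item A \emph{quantum Schnorr test} is a computable sequence $(S^m)_m$ of special projections for which $\sum_m\tau(S^m)$ is a computable real. The state is \emph{quantum Schnorr random} if $\rho(S^m)\to0$ for every such test.
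\item The state is \emph{strong quantum random} if $\inf_m\rho(T^m)=0$ for every sequence of special projections, computable or not, with $\tau(T^m)\to0$.
\end{enumerate}
\end{defn}

Each of (1) and (3) implies (2); see \cite[Theorem 2.11]{B21} and \cite[Remark 7.2]{B24}. Special projections are dense among the projections of any given size and rank. So (3) is equivalent to
\begin{equation}
\label{ac}
\forall\delta>0\ \exists\eta>0\ \text{ such that every projection $P$ with $\tau(P)\leq\eta$ has $\rho(P)\leq\delta$.}
\end{equation}

A state is \emph{$A$-computable} if the entries of the $\rho_n$ are uniformly $A$-computable complex numbers. It is \emph{rationally $A$-computable} if the entries are rational and $A$ computes them exactly. The convention of \cite{B24}, where the entries are exactly given algebraic numbers, lies between these two. The counterexamples in Theorems \ref{main} and \ref{second} are rationally $A$-computable, so those theorems hold under all three conventions.

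An oracle $A$ is \emph{high} if $A'\geq_T\emptyset''$. It is \emph{DNC} if it computes a total function $f$ with $f(e)\neq\varphi_e(e)$ whenever $\varphi_e(e)$ converges. We need three known facts.
\begin{itemize}
\item[(F1)] $A$ is high iff it computes a function that eventually dominates every computable function (Martin; see \cite{DH}).
\item[(F2)] $A$ is DNC iff it computes a function $f$ with $K(f(k))\geq k$ for all $k$. This is \cite[Theorem 2.7]{KMS}. It is stated there for plain complexity, which agrees with $K$ up to a factor 2 and an additive constant.
\item[(F3)] A high oracle computes a Schnorr random bitstring $Z$ \cite{NST}. For such $Z$, the state $(|Z{\upharpoonright}n\rangle\langle Z{\upharpoonright}n|)_n$ is quantum Schnorr random \cite[Lemma 3.9]{B21}. All its initial segments have entropy 0.
\end{itemize}
By (F2), every log-complex oracle is DNC.

\section{Oracles and the entropy rate}
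\label{rate}

\begin{thm}
\label{main}
The following are equivalent for an oracle $A$.
\begin{enumerate}
\item Every $A$-computable quantum Schnorr random state has $\lim_nH(\rho_n)/n=1$.
\item No $A$-computable quantum Schnorr random state has $H(\rho_n)=0$ for infinitely many $n$.
\item $A$ is neither high nor log-complex.
\end{enumerate}
The same holds for quantum Martin-L\"of randomness if (3) is replaced by ``$A$ is not log-complex''.
\end{thm}

We begin with two lemmas. The first shows that a constant factor in the definition of log-complexity makes no difference.

\begin{lem}
\label{amplify}
Let $\varepsilon>0$ and let $C$ be a positive integer. If $A$ computes an infinite set $X$ of strings with $K(x)\geq\varepsilon\log|x|$, then $A$ computes an infinite set of strings with $K(x)\geq C\log|x|$.
\end{lem}

\begin{proof}
If almost all $x\in X$ have $K(x)\geq C\log|x|$, delete the exceptions. Otherwise, with $U$ the universal prefix-free machine, the set
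\[Y=\{p: U(p)\in X\text{ and }|p|<C\log|U(p)|\}\]
is infinite and $A$-c.e. Each $p\in Y$ satisfies
\[K(p)\geq K(U(p))-O(1)\geq(\varepsilon/C)|p|-O(1).\]
This exceeds $C\log|p|$ once $p$ is long enough. Take an infinite $A$-computable subset of $Y$ consisting of such strings.
\end{proof}

The second lemma says that small projections which capture a random state are hard to describe. Its use of non-highness follows the classical argument of \cite{NST}.

\begin{lem}
\label{catch}
Suppose that $\rho$ is quantum Martin-L\"of random, or that $\rho$ is quantum Schnorr random and $A$ is not high. Let $\delta>0$. Suppose $A$ computes sequences of special projections $P_i$ and natural numbers $k_i\to\infty$ with
\[\rho(P_i)>\delta\quad\text{and}\quad\tau(P_i)\leq4^{-k_i}.\]
Then $K(P_i)\geq k_i$ for almost all $i$.
\end{lem}

\begin{proof}
Let $\f_k$ be the set of special projections $P$ with $K(P)<k$ and $\tau(P)\leq4^{-k}$. These sets are uniformly c.e. Write $\f_k[s]$ for the part enumerated by stage $s$. Since $|\f_k|<2^k$,
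\begin{equation}
\label{weight}
\sum_{P\in\f_k}\tau(P)\leq2^{-k}.
\end{equation}
Suppose that $P_i\in\f_{k_i}$ for infinitely many $i$.

Let $p_{r,s}$ project onto the sum of the ranges of those $P\in\bigcup_{r<k\leq s}\f_k[s]$ that act on at most $s$ qubits, each regarded as acting on $s$ qubits. By \eqref{weight}, $\tau(p_{r,s})\leq2^{-r}$. This defines a quantum Martin-L\"of test with $\rho(G_r)>\delta$ for all $r$. So $\rho$ is not quantum Martin-L\"of random.

Now assume that $A$ is not high. Let $f(m)$ be the least $s$ for which some $i\leq s$ has $k_i\geq m$ and $P_i\in\f_{k_i}[s]$. Then $f$ is total and $A$-computable. By (F1) there is an increasing computable $t$ with $f(m)\leq t(m)$ infinitely often. For such an $m$ and its witness $i$, we have $P_i\in\f_{k_i}[t(k_i)]$. Hence for infinitely many $k$, the finite set $\f_k[t(k)]$ contains a $P$ with $\rho(P)>\delta$.

List the members of the sets $\f_k[t(k)]$ in order of $k$. This list is computable, and \eqref{weight} shows that the sum of its $\tau$-values is computable. It is a quantum Schnorr test which $\rho$ fails. Both hypotheses on $\rho$ thus lead to a contradiction.
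\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We treat the two randomness notions together. Clearly (1) implies (2). If $A$ is log-complex, then (2) fails for both notions by Theorem \ref{build}(a), proved in the next section. If $A$ is high, then (2) fails for quantum Schnorr randomness by (F3). It remains to show that (3) implies (1).

\emph{Proof sketch:} Low entropy gives small projections that capture $\rho$. Rounding gives them codes of length $2^{4n}$, and Lemma \ref{catch} shows that these codes have complexity at least linear in $n$.

\emph{Proof details:} Assume (3), and let $\rho$ be an $A$-computable random state for which (1) fails. As $H(\rho_n)\leq n$, there are rationals $0<a<\theta<1$ with $H(\rho_n)<an$ for infinitely many $n$. Put $\delta=(1-a/\theta)/2$.

For $n\geq2$, consider lists of $2^n$ vectors in $\C^{2^n}$ whose coordinates have real and imaginary parts in $2^{-n}\mathbb Z\cap[-1,1]$. Such a list takes $2(n+2)4^n\leq2^{4n}$ bits to write down, and we pad its code $x$ to length exactly $2^{4n}$. Let $P_x$ be the projection onto the span of the list. It is a special projection, computable from $x$.

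Fix $n\geq2$ with $H(\rho_n)<an$, and write $\rho_n=\sum_l\alpha_l|v_l\rangle\langle v_l|$ with the $v_l$ orthonormal. Let $\Lambda=\{l:\alpha_l\geq2^{-\theta n}\}$, so that $|\Lambda|\leq2^{\theta n}$. Since
\[\theta n\sum_{l\notin\Lambda}\alpha_l\leq H(\rho_n)<an,\]
we have $\sum_{l\in\Lambda}\alpha_l>2\delta$. For $l\in\Lambda$, round the coordinates of $v_l$ to the grid above. This gives $w_l$ with $\|v_l-w_l\|^2\leq2^{1-n}$. Let $x$ code the list of these $w_l$, filled up with zero vectors. Then $\|P_xv_l\|^2\geq1-2^{1-n}\geq1/2$ for $l\in\Lambda$, and so
\begin{equation}
\label{good}
\operatorname{rank}P_x\leq2^{\theta n}\quad\text{and}\quad\rho(P_x)>\delta.
\end{equation}

The codes satisfying \eqref{good} form an $A$-c.e.\ set. So $A$ computes such codes $x_i$, of lengths $2^{4n_i}$ with $n_1<n_2<\cdots$. Apply Lemma \ref{catch} with $k_i=\lfloor(1-\theta)n_i/2\rfloor$. For almost all $i$,
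\[K(x_i)\geq K(P_{x_i})-O(1)\geq\frac{1-\theta}{8}\log|x_i|-O(1).\]
Discard finitely many $x_i$ and apply Lemma \ref{amplify} with $\varepsilon=(1-\theta)/9$. It follows that $A$ is log-complex, contrary to (3).
\end{proof}

\section{Samplers and random states}
\label{samplers}

This section proves the following existence theorem.

\begin{thm}
\label{build}
Let $A$ be an oracle.
\begin{enumerate}
\item[(a)] If $A$ is log-complex, some rationally $A$-computable quantum Martin-L\"of random state is a tensor product of pure states on finite blocks. In particular, $H(\rho_n)=0$ infinitely often.
\item[(b)] If $A$ is DNC, some rationally $A$-computable quantum Martin-L\"of random state is diagonal and has $\Delta_n(\rho)=0$ infinitely often.
\end{enumerate}
\end{thm}

Both states are assembled from families of density matrices in which few members differ noticeably from $\tau$ on any one effect.

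\begin{defn}
A \emph{sampler} consists of uniformly computable sets of strings $X_j$, for $j\geq j_0$, and uniformly computable rational density matrices $\omega_{j,x}$ for $x\in X_j$, each on at least one qubit. We require that for every $j\geq j_0$ and every effect $E$,
\[\big|\{x\in X_j:(\omega_{j,x}\otimes\tau)(E)>\tau(E)+1/j\}\big|\leq4^j.\]
\end{defn}

\begin{lem}
\label{glue}
Fix a sampler. Suppose $A$ computes a sequence of pairs $(j,x)$, with $j$ unbounded, such that $x\in X_j$ and $K(x)\geq3j$. Then $A$ can select pairs $(j_k,x_k)$ from this sequence so that $\rho=\bigotimes_{k\geq1}\omega_{j_k,x_k}$ is quantum Martin-L\"of random.
\end{lem}

\begin{proof}
\emph{Construction:} Let $\beta_0=1$ and $N_0=0$. Given $\beta_{k-1}$ on $N_{k-1}$ qubits, let $(j_k,x_k)$ be the first pair for which $j_k$ is at least as large as $2^k$, $N_{k-1}$ and the natural number coding $\beta_{k-1}$. Put $\beta_k=\beta_{k-1}\otimes\omega_{j_k,x_k}$, and let $N_k$ be its number of qubits. Let $\rho$ be the state with $\rho_{N_k}=\beta_k$. It is rationally $A$-computable.

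\emph{Verification:} Fix a quantum Martin-L\"of test $(G_r)_r$. For a rational density matrix $\beta$, a rational $q$, and numbers $r$ and $j\geq j_0$, let
\[W(\beta,q,r,j)=\{x\in X_j:(\beta\otimes\omega_{j,x}\otimes\tau)(G_r)>q+1/j\}.\]
These sets are uniformly c.e. We claim that
\begin{equation}
\label{few}
(\beta\otimes\tau)(G_r)\leq q\quad\Longrightarrow\quad|W(\beta,q,r,j)|\leq4^j.
\end{equation}
The projections $p_{r,s}$ increase with $s$. So any finitely many members of this set are witnessed by a single $p=p_{r,s}$, acting on more qubits than $\beta$. Let $E$ be the partial trace of $(\sqrt\beta\otimes I)\,p\,(\sqrt\beta\otimes I)$ over the qubits of $\beta$. Then $E$ is an effect, and $\sigma(E)=(\beta\otimes\sigma)(p)$ for every state $\sigma$. In particular $\tau(E)\leq q$. Each of the chosen members therefore has $(\omega_{j,x}\otimes\tau)(E)>\tau(E)+1/j$. There are at most $4^j$ of these, which proves \eqref{few}.

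Let $m$ be large. Put $r=N_m+m$, and $q_k=2^{1-m}-2^{-k}$ for $k\geq m$. We show by induction on $k\geq m$ that
\begin{equation}
\label{ind}
(\beta_k\otimes\tau)(G_r)\leq q_k.
\end{equation}
Since $\beta_m\leq2^{N_m}\tau_{N_m}$, we have $(\beta_m\otimes\tau)(G_r)\leq2^{N_m-r}=q_m$.

Let $k>m$, assume \eqref{ind} for $k-1$, and write $j=j_k$. Suppose that $x_k\in W(\beta_{k-1},q_{k-1},r,j)$. An enumeration of this set is determined by $j$, $m$, $k$, $r$ and the code of $\beta_{k-1}$. Each of these numbers is at most $2j$. By \eqref{few}, the position of $x_k$ in the enumeration takes a further $2j$ bits. Hence
\[K(x_k)\leq2j+c\log j,\]
where $c$ depends only on the test and the sampler. As $j\geq2^m$ and $m$ is large, this contradicts $K(x_k)\geq3j$. So $x_k$ is not in the set, and
\[(\beta_k\otimes\tau)(G_r)\leq q_{k-1}+1/j\leq q_{k-1}+2^{-k}=q_k.\]

Finally, $\rho(p_{r,s})=(\beta_k\otimes\tau)(p_{r,s})$ once $N_k\geq s$. So \eqref{ind} gives $\rho(G_r)\leq2^{1-m}$. Letting $m$ grow gives $\inf_r\rho(G_r)=0$.
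\end{proof}

\subsection{A sampler of pure states}
We now fit doubly exponentially many pure states into a sampler. Related families, with other guarantees, are the fingerprints of \cite{BCWW} and the hiding fingerprints of \cite{GI}. The proof combines concentration with a net, in the manner of \cite{HLSW}. The Gaussian comparison in its first step is the one used in \cite{HKZ}.

\begin{lem}
\label{pure}
There is a sampler in which $X_j$ is the set of strings of length at most $2^{j/2}$, and each $\omega_{j,x}$ is a pure state on $j$ qubits.
\end{lem}

\begin{proof}
\emph{A tail bound.} Let $M$ be a real symmetric $D\times D$ matrix with eigenvalues $m_i\in[0,1]$. Let $\xi$ be uniform on $\{\pm1\}^D$, and let $\gamma$ be an independent standard Gaussian vector. We use $\cosh y\leq e^{y^2/2}$, and $-\ln(1-y)\leq y+y^2$ for $0\leq y\leq1/2$. For $0<\lambda\leq1/4$ these give
\[\E\,e^{\lambda\xi^TM\xi}=\E\,e^{\sqrt{2\lambda}\,\xi^TM^{1/2}\gamma}\leq\E\,e^{\lambda\gamma^TM\gamma}=\prod_i(1-2\lambda m_i)^{-1/2}\leq e^{\lambda\tr M+2\lambda^2D}.\]
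For $0<\varepsilon\leq1$, Markov's inequality with $\lambda=\varepsilon/4$ yields
\begin{equation}
\label{tail}
\Pr\big[\xi^TM\xi-\tr M>\varepsilon D\big]\leq e^{-\varepsilon^2D/8}.
\end{equation}

\emph{Construction:} Put $d=2^j$. Choose independent uniform vectors $s_x\in\{\pm1\}^d$ for $x\in X_j$, and let $\omega_{j,x}=s_xs_x^T/d$. This is a rational pure state. For $S\subseteq X_j$, let $\omega_S$ be the average of the $\omega_{j,x}$ over $x\in S$. We claim that for all large $j$, with positive probability,
\begin{equation}
\label{flat}
\tfrac12\|\omega_S-\tau_j\|_1\leq1/j\quad\text{for every $S\subseteq X_j$ with $|S|=d^2$.}
\end{equation}

The matrix $\omega_S-\tau_j$ is real, symmetric and traceless. So the left side of \eqref{flat} is the maximum of $\tr(F(\omega_S-\tau_j))$ over real symmetric $F$ with $0\leq F\leq I$. Divide $[-1,1]^{d^2}$ into cubes of side $1/(4jd)$, and pick one such $F$ from each cube that contains any. The resulting set $\mathcal N$ has at most $(8jd)^{d^2}$ elements, and every such $F$ is within $1/(4j)$ of $\mathcal N$ in operator norm. As $\|\omega_S-\tau_j\|_1\leq2$, it suffices to have
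\[\tr(F(\omega_S-\tau_j))\leq1/(2j)\quad\text{for all $F\in\mathcal N$ and all $S$ of size $d^2$.}\]

Fix $F$ and $S$. Let $\xi\in\{\pm1\}^{d^3}$ be the concatenation of the $s_x$ for $x\in S$. Let $M$ be block diagonal with $d^2$ copies of $F$. Then
\[\tr(F(\omega_S-\tau_j))=(\xi^TM\xi-\tr M)/d^3.\]
Since $|X_j|\leq2^{\sqrt d+1}$, \eqref{tail} and a union bound show that \eqref{flat} fails with probability at most
\[2^{(\sqrt d+1)d^2}\,(8jd)^{d^2}\,e^{-d^3/(32j^2)}.\]
This is below 1 for all $j$ from some $j_0$ on, which proves the claim. Condition \eqref{flat} is a finite set of inequalities between algebraic numbers, so it is decidable. For $j\geq j_0$, take the first choice of signs that satisfies it.

\emph{Verification:} Suppose that $4^j=d^2$ strings $x\in X_j$ satisfy $(\omega_{j,x}\otimes\tau)(E)>\tau(E)+1/j$ for some effect $E$. Averaging over the set $S$ of these strings gives $(\omega_S\otimes\tau)(E)-\tau(E)>1/j$. But the left side is at most $\frac12\|\omega_S-\tau_j\|_1$, contradicting \eqref{flat}.
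\end{proof}

\begin{proof}[Proof of Theorem \ref{build}(a)]
By Lemma \ref{amplify}, $A$ computes an infinite set of strings with $K(x)\geq7\log|x|$. Pair each $x$ with $j=\lceil2\log|x|\rceil$. For all long enough $x$, we have $j\geq j_0$, $x\in X_j$ and $K(x)\geq3j$. Apply Lemma \ref{glue} to the sampler of Lemma \ref{pure}.
\end{proof}

\subsection{A diagonal sampler}
For (b) we fix single qubits at positions that are hard to guess. This parallels the link between DNC degrees and infinite subsets of random sets found in \cite{KH,GM}.

\begin{proof}[Proof of Theorem \ref{build}(b)]
Number the strings by the positive integers $p$. For $j\geq1$, let $X_j$ contain all of them, and put $\omega_{j,p}=\tau_{p-1}\otimes|0\rangle\langle0|$. Let $Z_p$ act as $\operatorname{diag}(1,-1)$ on qubit $p$ and as the identity elsewhere. For every effect $E$,
\[(\omega_{j,p}\otimes\tau)(E)=\tau(E)+\tau(Z_pE).\]
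The $Z_p$ are orthonormal for the inner product $\tau(X^*Y)$. Bessel's inequality gives $\sum_p\tau(Z_pE)^2\leq\tau(E^2)\leq1$. So at most $j^2\leq4^j$ values of $p$ have $\tau(Z_pE)>1/j$, and we have a sampler.

Take $f$ from (F2) and apply Lemma \ref{glue} to the pairs $(j,f(3j))$. The resulting state is a product of one-qubit factors $I/2$ and $|0\rangle\langle0|$. There are infinitely many factors of the second kind, and $\Delta_n(\rho)=0$ at each of them.
\end{proof}

\begin{remark}
Khan and Miller \cite{KM} show that some sequence of effective Hausdorff dimension 1 computes no Kurtz random bitstring. Its long initial segments make it log-complex. So an oracle can compute a quantum Martin-L\"of random product of pure states without computing any Kurtz random bitstring.
\end{remark}

\section{Entropy increments and strong quantum randomness}
\label{incr}

An entropy rate of 1 allows a sparse set of qubits to contribute no entropy at all. We now determine when this is ruled out.

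\begin{thm}
\label{second}
The following are equivalent for an oracle $A$.
\begin{enumerate}
\item Every $A$-computable quantum Schnorr random state has $\lim_n\Delta_n(\rho)=1$.
\item Every $A$-computable quantum Schnorr random state is strong quantum random.
\item $A$ is neither high nor DNC.
\end{enumerate}
The same holds for quantum Martin-L\"of randomness if (3) is replaced by ``$A$ is not DNC''.
\end{thm}

For computable $A$, statement (2) is contained in \cite[Lemmas 8.3 and 8.4]{B24}. The passage from (2) to (1) needs no computability. It combines \eqref{af} with the usual convergence argument for uniformly integrable martingales, carried out for matrices.

\begin{lem}
\label{mart}
Every strong quantum random state has $\lim_n\Delta_n(\rho)=1$.
\end{lem}

\begin{proof}
Put $D_n=2^n\rho_n$. Let $\mathcal E_n$ be the normalized partial trace onto the first $n$ qubits. It is positive and unital, and it preserves $\tau$. It is also the orthogonal projection onto the $n$-qubit matrices for the inner product $\tau(X^*Y)$. Coherence says that $\mathcal E_nD_m=D_n$ for $m\geq n$.

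Fix $\delta>0$, take $\eta$ from \eqref{ac}, and put $b=1/\eta$. Let $Q_m$ be the spectral projection of $D_m$ for $(b,\infty)$. As $\tau(D_m)=1$, we have $\tau(Q_m)\leq\eta$. So $B_m=D_m(I-Q_m)$ satisfies
\[0\leq B_m\leq bI,\qquad B_m\leq D_m,\qquad\tau(D_m-B_m)=\rho(Q_m)\leq\delta.\]
By compactness and diagonalization, there is a sequence of values of $m$ along which $\mathcal E_nB_m$ converges for every $n$. The limits $C_n$ satisfy $\mathcal E_nC_{n+1}=C_n$ and
\[0\leq C_n\leq bI,\qquad C_n\leq D_n,\qquad\tau(D_n-C_n)\leq\delta.\]
The differences $C_{n+1}-C_n$ are pairwise orthogonal, so $\sum_n\tau((C_{n+1}-C_n)^2)\leq b^2$. The triangle and Cauchy--Schwarz inequalities now give
\[\|\rho_{n+1}-\rho_n\otimes\tau_1\|_1=\tau(|D_{n+1}-D_n|)\leq2\delta+\tau\big((C_{n+1}-C_n)^2\big)^{1/2}=2\delta+o(1).\]
Since $\delta$ was arbitrary, the left side tends to 0. Apply \eqref{af} to $\rho_{n+1}$ and $\rho_n\otimes\tau_1$, noting that $H(\rho_n\otimes\tau_1)-H(\rho_n)=1$.
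\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Lemma \ref{mart} shows that (2) implies (1). Theorem \ref{build}(b) shows that (1) fails for both notions if $A$ is DNC. By (F3), it fails for quantum Schnorr randomness if $A$ is high. So (1) implies (3).

Assume (3), and let $\rho$ be an $A$-computable random state that is not strong quantum random. There is a rational $\delta>0$ such that for every $k$, some special projection $P_k$ has $\tau(P_k)\leq4^{-k}$ and $\rho(P_k)>\delta$. The oracle finds such a $P_k$ by searching. By Lemma \ref{catch}, $K(P_k)\geq k$ for almost all $k$. After a finite modification, (F2) shows that $A$ is DNC, a contradiction.
\end{proof}

\begin{remark}
Non-high c.e.\ sets and 2-generic sets are neither high nor DNC (see \cite{DH}). So the conclusion $\Delta_n(\rho)\to1$ holds for the quantum Schnorr random states computed by any of these, and in particular by a comeager set of oracles. For quantum Martin-L\"of random states it holds below every Turing incomplete c.e.\ set, by Arslanov's completeness criterion.
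\end{remark}

\section{Separating the two classes of oracles}
\label{sep}

We show that Theorem \ref{main} covers strictly more oracles than Theorem \ref{second}. The method is forcing with bushy trees, which goes back to Kumabe and to \cite{AKLS}. We follow the framework of \cite{KM}.

\begin{thm}
There is a DNC oracle that is neither high nor log-complex. Hence all quantum Schnorr random states that it computes have $H(\rho_n)/n\to1$, while one of them has $\Delta_n(\rho)=0$ infinitely often.
\end{thm}

\begin{proof}
The second sentence follows from the first by Theorems \ref{main} and \ref{build}(b).

Put $g_0(n)=n+2$ and $g_{j+1}(n)=2^{g_j(n)}$. Let $B$ be a set of finite sequences of natural numbers. Let $\cl_j(B)$ be the least superset of $B$ that contains $v$ whenever it contains $g_j(|v|)$ children of $v$. Thus $u\in\cl_j(B)$ iff there is a finite tree with root $u$ and leaves in $B$, in which each non-leaf $v$ has $g_j(|v|)$ children. If $B$ is c.e., we can search for such a tree. Clearly $\cl_{j+1}(B)\subseteq\cl_j(B)$. We use two further facts, the first of which follows from $g_{j+1}\geq2g_j$.
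\begin{itemize}
\item[(i)] $\cl_{j+1}(B\cup C)\subseteq\cl_j(B)\cup\cl_j(C)$.
\item[(ii)] If $v\notin\cl_j(B)$, then any $g_j(|v|)$ children of $v$ include one outside $\cl_j(B)$.
\end{itemize}

A \emph{condition} is a triple $(u,B,j)$ where $B$ is c.e.\ and closed under extension, and $u\notin\cl_j(B)$. We build a sequence of conditions in which no coordinate decreases, and let $f$ be the union of the $u$'s. By (ii) we can always lengthen $u$. No initial segment of $f$ lies in any of the $B$'s.

Start with the empty sequence, $j=0$, and $B=\{v:\exists e<|v|\ \ v(e)=\varphi_e(e)\}$. A sequence outside this set has at most one child in it, so this is a condition. It ensures that $f$ is DNC.

We treat each Turing functional $\Phi$ in turn. Let $(u,B,j)$ be the current condition, and let $C_i=\{v:\Phi^v(i)\text{ converges}\}$. Suppose there are $v\succeq u$, $l\geq j$ and $i$ with $v\notin\cl_l(B)\cup\cl_l(C_i)$. By (i) we may pass to $(v,B\cup C_i,l+1)$, which makes $\Phi^f$ partial. So assume instead that
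\begin{equation}
\label{big}
v\in\cl_l(B)\cup\cl_l(C_i)\quad\text{for all $v\succeq u$, $l\geq j$ and $i$.}
\end{equation}

\emph{Avoiding highness:} Define a computable function $t$ as follows. Suppose $i$ codes a triple $(v,l,m)$ with $v\succeq u$ and $l\geq j$. Search for a tree witnessing one of the two alternatives in \eqref{big}. If the tree found witnesses $v\in\cl_l(C_i)$, let $t(i)$ exceed $\Phi^w(i)$ for all its leaves $w$. In all other cases let $t(i)=0$.

Let $(v,B',l)$ be any later condition and let $m$ be arbitrary. Since $v\notin\cl_l(B)$, the tree found for the code $i$ of $(v,l,m)$ has its leaves in $C_i$. By (ii), some leaf $w$ lies outside $\cl_l(B')$. Passing to $(w,B',l)$ ensures $\Phi^f(i)<t(i)$. We reserve infinitely many later stages for this step, with different values of $m$. Then $\Phi^f$ does not dominate $t$. As this is done for every $\Phi$ not made partial, $f$ is not high by (F1).

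\emph{Avoiding log-complexity:} Suppose also that whenever $\Phi^v(i)$ converges, it is a string of length at least $i$. We ensure that some value $y$ of $\Phi^f$ has $K(y)<\log|y|$. This suffices: if $f$ computes an infinite set of strings, then ``the first member of length at least $i$'' is such a functional, and it is total on $f$.

Write $g=g_j$ and $R(n)=2^{2g(n)^2}$. Since $g_{j+2}\geq2g^2+1$, we have
\[g_{j+4}(n)\geq4^{R(n)}\geq g(n)\big(2^{R(n)}+1\big).\]
As $u\notin\cl_{j+4}(B)$, \eqref{big} lets us compute from $i$ a tree witnessing $u\in\cl_{j+4}(C_i)$. Label each leaf $w$ with $\Phi^w(i)$. Working towards the root, label a node $v$ with the first string that labels at least $g(|v|)$ of its children. If there is no such string, leave $v$ unlabelled.

An unlabelled node of length $n$ has at most $g(n)2^{R(n)}$ children with labels shorter than $R(n)$. So at least $g(n)$ of its children are unlabelled or have a label of length at least $R(n)$. Call the first $g(n)$ of these \emph{preferred}.

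Start at $u$. While the current node is unlabelled, use (ii) to move to a preferred child outside $\cl_j(B)$. This walk ends at a node $v$ with some label $y$. Using (ii) again, continue through nodes labelled $y$ to a leaf $w\notin\cl_j(B)$. Passing to $(w,B,j)$ ensures $\Phi^f(i)=y$.

The string $y$ is computable from $i$ and the moves from $u$ to $v$. If $v=u$, there are no moves. Otherwise put $n=|v|-1$, so that $|y|\geq R(n)$. There are at most $n+1\leq g(n)$ moves, and each has a unary code of at most $g(n)$ bits. Together they take at most $g(n)^2\leq\frac12\log|y|$ bits. The code is self-delimiting, since the walk stops at the first labelled node. In either case,
\[K(y)\leq K(i)+\tfrac12\log|y|+O(1),\]
with a constant independent of $i$. Since $|y|\geq i$, choosing $i$ to be a large power of 2 gives $K(y)<\log|y|$.
\end{proof}

\section{Entropy sequences of computable states}
\label{profiles}

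Call two states $\rho$ and $\sigma$ \emph{isentropic} if $H(\rho_n)=H(\sigma_n)$ for all $n$. In the next theorem, computable states may have arbitrary computable entries.

\begin{thm}
\label{third}
Let $\rho$ be a computable state.
\begin{enumerate}
\item[(a)] $\rho$ is isentropic to a computable quantum Schnorr random state iff $\Delta_n(\rho)\to1$.
\item[(b)] $\rho$ is isentropic to a computable state that is not quantum Schnorr random iff $n-H(\rho_n)$ is unbounded.
\end{enumerate}
\end{thm}

\begin{proof}
The forward direction of (a) is Theorem \ref{second} with $A=\emptyset$. The forward direction of (b) is Bhojraj's theorem that a state with $n-H(\rho_n)$ bounded is strong quantum random \cite[Theorem 7.3]{B24}. If $\Delta_n(\rho)\not\to1$, then $\rho$ itself is not quantum Schnorr random. So for both converses we may assume $\Delta_n(\rho)\to1$.

Fix $N\geq1$ so that $d_n:=1-\Delta_{N+n}(\rho)$ lies in $[0,1]$ for all $n\geq1$. The $d_n$ are uniformly computable and tend to 0, though perhaps at no computable rate. Let $\nu$ be a computable measure on Cantor space, viewed as a diagonal state. If $\Delta_n(\nu)=1-d_n$ for all $n$, then $\sigma=\rho_N\otimes\nu$ is computable and isentropic to $\rho$. We build two such measures. Both use the computable function $\psi:[0,1]\to[1/2,1]$ defined by $h(\psi(u))=1-u$.

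\emph{A random state:} We define half-open intervals $J_w$ for binary strings $w$, starting from $[0,1)$ for the empty string, and let $\nu(w)=|J_w|$. For $|w|=n-1$, put
\[u_w=|J_w\cap[0,d_n)|\,/\,|J_w|,\]
with $u_w=0$ if $J_w$ is empty. Split $J_w$ into a left part $J_{w0}$ of length $|J_w|\psi(u_w)$ and a right part $J_{w1}$. The map $(a,b)\mapsto b\psi(a/b)$ on $0\leq a\leq b$ is bounded by $b$, so it is computable even at $b=0$. Hence $\nu$ is computable. The chain rule gives
\[\Delta_n(\nu)=\sum_{|w|=n-1}\nu(w)(1-u_w)=1-d_n.\]

Call $w$ \emph{settled} if $u_v=0$ for all $v\succeq w$. Fix $t\in(0,1)$, and let $w_n$ be the string of length $n$ with $t\in J_{w_n}$. Suppose the lengths $|J_{w_n}|$ were bounded away from 0. Then $u_{w_n}\to0$, so eventually each step would multiply the length by at most $2/3$, which is absurd. So $|J_{w_n}|\to0$. For large $n$, we then have $J_{w_n}\subseteq(t/2,1)$ and $d_m<t/2$ for all $m>n$. Such a $w_n$ is settled.

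It follows that the total mass $e_n$ of the unsettled strings of length $n$ tends to 0. If $v$ extends a settled string of length $n$, then $\nu(v)\leq2^{n-|v|}$. Also $\rho_N\leq2^N\tau_N$. So for every projection $P$ and every $n$,
\[\sigma(P)\leq2^{N+n}\tau(P)+e_n.\]
Thus $\sigma$ satisfies \eqref{ac}, and (a) follows.

\emph{A non-random state:} If $n-H(\rho_n)$ is unbounded, then $\sum_nd_n=\infty$. Now let $\nu$ be the product measure whose $n$th bit is 0 with probability $p_n=\psi(d_n)$. We use Kakutani's argument \cite{Kak}. The standard bound $4p(1-p)\leq h(p)$ gives
\[a_n:=\sum_{|w|=n}\sqrt{2^{-n}\nu(w)}=\prod_{i\leq n}\bigg(\frac{1+\sqrt{4p_i(1-p_i)}}{2}\bigg)^{1/2}\leq\prod_{i\leq n}\Big(1-\frac{d_i}{4}\Big)^{1/2}\longrightarrow0.\]
Let $T^n$ project onto the span of the strings $w$ of length $n$ with $\nu(w)>2^{-n}$. Then $\tau(T^n)\leq a_n$ and $\nu(T^n)\geq1-a_n$. Placing these projections after the first $N$ qubits shows that $\sigma$ is not strong quantum random. By Theorem \ref{second}, it is not quantum Schnorr random.
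\end{proof}

\subsection{An isentropic pair with rational entries}
Open question 9.1 of \cite{B24} asks whether initial segment entropy characterizes quantum Schnorr randomness for computable states. By Theorem \ref{third}, no condition on the sequence $(H(\rho_n))_n$ does. The following example shows that the answer is the same when the entries must be given exactly.

We define two measures $\nu$ and $\nu'$ on sequences of independent blocks. Block $k\geq1$ starts with a uniformly random \emph{address} $a\in\{0,1\}^k$. It continues with $2^k$ \emph{data bits}, indexed by $\{0,1\}^k$.
\begin{itemize}
\item Under $\nu$, all data bits are 0 if $a=0^k$. Otherwise they are independent and fair.
\item Under $\nu'$, the data bit with index $a$ is 0. The others are independent and fair.
\end{itemize}
Both states are rationally computable. In both, the entropy increment is 1 at an address bit, and $1-2^{-k}$ at a data bit of block $k$. So they are isentropic.

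Let $N_m$ be the total length of the first $m$ blocks. The probability that some later block has an all-zero address is at most $2^{-m}$. Off this event, $\nu$ is at most $2^{N_m}$ times Lebesgue measure. Hence $\nu(P)\leq2^{N_m}\tau(P)+2^{-m}$ for all projections $P$, and $\nu$ is strong quantum random.

Under $\nu'$, the first $m$ blocks are supported on a computable clopen set of Lebesgue measure $2^{-m}$. These sets form a quantum Schnorr test which $\nu'$ fails.

\section{Discussion and open questions}

Theorem \ref{main} is a dichotomy. For each oracle $A$, the least value of $\liminf_nH(\rho_n)/n$ over the $A$-computable quantum Schnorr random states is either 0 or 1. Intermediate values are excluded by Lemma \ref{amplify}, which gives no control over the lengths of the strings it produces. The method therefore does not reach the upper entropy rate.

\begin{oq}
Which oracles compute a quantum Martin-L\"of random state with $\limsup_nH(\rho_n)/n<1$?
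\end{oq}

Open question 9.2 of \cite{B24} concerns quantum $s$-tests. These are computable sequences of special projections $T^m$ on $n_m$ qubits with $\sum_m2^{-sn_m}\tr(T^m)<\infty$. Such a test covers $\rho$ if $\limsup_m\rho(T^m)>0$. The question is whether, for computable $\rho$, the infimum of the $s$ for which some $s$-test covers $\rho$ equals $\liminf_nH(\rho_n)/n$.

A simple mixture shows that it need not. Let $\rho_n=\frac12(\tau_n+|0^n\rangle\langle0^n|)$. Then $n/2\leq H(\rho_n)\leq n/2+1$, so the entropy rate is $1/2$. But the projections $|0^m\rangle\langle0^m|$ form an $s$-test covering $\rho$ for every $s>0$.

Finally, the states in Section \ref{profiles} are only required to agree on the entropies of initial segments. Other finite sets of qubits carry further information.

\begin{oq}
Suppose two computable states have the same entropy on every finite set of qubits. Can exactly one of them be quantum Schnorr random?
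\end{oq}

\end{document}
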